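# Weakly Supervised Learning without Uniform Convergence: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** With *noisy labels* or *positive and unlabeled* data, the clean risk can still be estimated without bias. Existing guarantees need extra structure, such as uniform convergence or convexity, and suggest that weak supervision only changes constants. In this paper, we determine its worst-case price over all learning problems with a bounded loss on a countable domain. If $m$ clean examples give excess risk $\varepsilon$, then $\widetilde O(\kappa^2m/\varepsilon)$ weak examples give excess risk $3\varepsilon$, where $\kappa$ is the norm of the unbiased estimator. This improves on the $\widetilde O(\kappa^2m/\varepsilon^2)$ given by the known general technique, and it is optimal up to logarithms. Moreover, a clean rate $m^{-\nu}$ always yields a weak rate $n^{-\nu/(1+\nu)}$, with no logarithmic loss. For each $\nu\in(0,1)$, a single problem attains this rate under label noise, positive-unlabeled sampling and local label privacy. In particular, the square-root rate can become a cube-root rate, but nothing slower.

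## 1 Introduction

The theory of *weakly supervised learning* goes back to work on noisy labels [1] and on *positive-unlabeled* (PU) data [2]. It now also covers complementary labels [3] and labels randomized for privacy [4]. Its basic question, posed for general decision problems by van Rooyen and Williamson [5], is how many weak examples are needed to replace a given number of clean ones.

Existing answers are of two kinds. The first minimizes an *unbiased risk estimator* and controls the result through Rademacher complexity [6, 7, 8], VC dimension [9], PAC-Bayes bounds [5] or convexity [4]. In these analyses the rate $n^{-1/2}$ survives, with a larger constant. The second runs a clean learner on every possible cleaning of a small sample and validates the outputs, following Hopkins et al. [10]. The former needs structure that a learnable problem may lack. The latter needs none, but it multiplies the sample size by $1/\varepsilon^2$ and turns the rate $m^{-1/2}$ into $n^{-1/4}$.

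Learnability does not imply uniform convergence [11], so the general question is not answered by the first approach. As far as we know, the worst-case overhead could have been anywhere between a constant and $1/\varepsilon^2$.

We show that it is $1/\varepsilon$. Our upper bounds hold for every form of supervision with a bounded linear unbiased estimator, and they depend on the learning problem only through its clean learning curve. Our lower bound matches them in the sample size, the complexity of the problem and the norm of the estimator. For label noise, we also show that the slowdown disappears, up to logarithms, when the clean labels are bounded away from being deterministic.

The results concern sample complexity. The learners come from a minimax theorem, and we make no claim about their running time.

Section 2 reviews learning with unbiased estimators, and Section 3 describes our construction. Section 4 states the results and Section 5 concludes.

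## 2 Learning with unbiased risk estimators

In this section, we fix the notation and recall what is known.

**Problem settings.** We use the general setting of learning [5, 11]. A *problem* consists of a countable set $\mathcal Z$, a non-empty set $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $D$ on $\mathcal Z$, let
$$L_D(h)=\mathbb E_{z\sim D}\,\ell(h,z),\qquad \Phi(D)=\inf_{h\in\mathcal H}L_D(h).$$
The function $\Phi$ is concave. Both $L_D(h)$ and $\Phi(D)$ are 1-Lipschitz in $D$ for the total variation distance $\mathrm{TV}$. A *learner* maps a sample to a discrete random element of $\mathcal H$. The *clean learning curve* is
$$r(m)=\inf_{A}\sup_D\ \mathbb E_{z_{1:m}\sim D^m}\big[L_D(A(z_{1:m}))\big]-\Phi(D).$$

**Risk estimators.** A weak example $W$ has an unknown distribution $Q$ on a countable set $\mathcal W$. A known *reconstruction* $R:\mathcal W\times\mathcal Z\to\mathbb R$ satisfies $\sum_z|R(w,z)|\le\kappa$ for all $w$. The target is
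$$D_Q(z)=\sum_wQ(w)R(w,z).\tag{1}$$
We let $Q$ range over any non-empty set $\mathcal Q$ for which every $D_Q$ is a probability distribution. This forces $\kappa\ge1$. By (1), $\sum_zR(W,z)\ell(h,z)$ is an unbiased estimator of $L_{D_Q}(h)$. Table 1 gives examples. Note that $Q$ need not be the image of $D_Q$ under a known channel.

*Table 1: Weak examples and their reconstructions. Here $\delta$ denotes a point mass.*

| Supervision | $w$ | $R(w,\cdot)$ | $\kappa$ |
|---|---|---|---|
| Labels flipped with probability $\rho<1/2$ [6] | $(x,\tilde y)$ | $\frac{(1-\rho)\delta_{(x,\tilde y)}-\rho\delta_{(x,-\tilde y)}}{1-2\rho}$ | $\frac1{1-2\rho}$ |
| PU data with known class prior $\pi$ [7] | $(x^{\rm p},x^{\rm u})$ | $\pi\delta_{(x^{\rm p},+1)}-\pi\delta_{(x^{\rm p},-1)}+\delta_{(x^{\rm u},-1)}$ | $1+2\pi$ |
| Complementary labels, $K$ classes [3] | $(x,\bar y)$ | $\sum_y\delta_{(x,y)}-(K-1)\delta_{(x,\bar y)}$ | $2K-3$ |

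The *weak learning curve* is
$$\widetilde r(n)=\inf_{A}\sup_{Q\in\mathcal Q}\ \mathbb E_{W_{1:n}\sim Q^n}\big[L_{D_Q}(A(W_{1:n}))\big]-\Phi(D_Q).$$

**Known guarantees.** If the loss class has Rademacher complexity $O(\sqrt{d/n})$ under every distribution, minimizing the unbiased estimator gives $\widetilde r(n)=O(\kappa\sqrt{d/n})$.

Without such an assumption, one can use the technique of [10]. Enumerate the $\exp(\widetilde O(m))$ ways of extracting $m$ clean examples from a weak sample, train on each, and select an output on fresh data. This gives
$$\widetilde r(n)\le r(m)+\widetilde O\big(\kappa\sqrt{m/n}\big).\tag{2}$$
We will replace the last term by its square, at the cost of a factor two in the first.

## 3 Learning by resampling

In this section, we describe the construction behind the upper bounds.

### 3.1 Motivation

Bound (2) can be read as follows. About $m$ bits of *advice* turn a weak sample into a clean one, and doing without $I$ bits of advice costs about $\kappa\sqrt{I/n}$. We therefore look for shorter advice.

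After many weak examples, the advice changes the learner's prediction of the next clean example only slightly. A new sample drawn from that *prediction* carries much less information than the advice did. Yet the clean learner works for every distribution, including the predicted one. So the new sample is nearly as useful as the old advice, and it can take its place.

### 3.2 Non-negative reconstruction

The population quantity (1) is non-negative, although its empirical version is not. Kiryo et al. [12] pointed out the importance of this for PU learning with flexible models. We use it to put every form of supervision into one normal form.

Given $W=w$, the learner generates a pair $V=(Z,S)$. With probability $|R(w,z)|/\kappa$, it sets $Z=z$ and draws $S\in\{\pm1\}$ with mean $\frac12\operatorname{sign}R(w,z)$. With any remaining probability, it sets $Z$ to a fixed point and draws a fair sign $S$.

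Write $D=D_Q$, let $U$ be the law of $Z$, and let $a(z)=\mathbb E[S\mid Z=z]$, with $a(z)=0$ if $U(z)=0$. Then (1) and $D\ge0$ give
$$D(z)=2\kappa\,a(z)U(z),\qquad 0\le a(z)\le\tfrac12.\tag{3}$$
Thus $a(z)$ is a valid acceptance probability.

For a *floor* $\lambda\in[0,1/4]$, let $B$ be a Bernoulli variable with mean $a(Z)+\lambda$, independent of $S$ given $Z$. The learner does not see $B$. By (3),
$$\Pr(B=1)=p:=\frac1{2\kappa}+\lambda,\qquad \mathrm{Law}(Z\mid B=1)=D^\lambda:=\frac{D+2\kappa\lambda U}{1+2\kappa\lambda}.\tag{4}$$
The value $p$ does not depend on $Q$, and $\mathrm{TV}(D^\lambda,D)\le2\kappa\lambda$.

### 3.3 The procedure

Draw $Q$ from a finitely supported prior $\mu$ on $\mathcal Q$, so that $D$, $U$ and $a$ are random. Given $Q$, let $(Z_i,S_i,B_i)$, $i=0,1,2,\dots$, be independent copies of $(Z,S,B)$, and write $V_i=(Z_i,S_i)$. Index $0$ is reserved for a test example.

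The Bayes excess risk of an observation $G$ is
$$\mathcal E(G)=\mathbb E\,\Phi\big(\mathbb E[D\mid G]\big)-\mathbb E\,\Phi(D).$$
This is the infimum of the expected excess risk over decisions based on $G$, so it can only decrease when $G$ is enlarged.

A *state of length $N$* is a pair $(F,\zeta)$. The *data* $F$ are a function of $V_1,\dots,V_N$. The *advice* $\zeta$ is a discrete variable generated from triples $1,\dots,N$ and independent coins. We measure three conditional mutual informations, in nats:
$$\mathrm{cost}=I(Q;\zeta\mid F),\qquad I_{\rm w}=I(Z_0,S_0;\zeta\mid F),\qquad I_{\rm c}=I(Z_0,B_0;\zeta\mid F).$$
The last two say how much the advice reveals about a new weak example and a new clean example.

The procedure uses four operations:

- **(A) Start.** Take the acceptance bits of a small pool as advice.
- **(B) Pin.** Add weak examples to $F$, which makes $I_{\rm w}$ small.
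- **(C) Resample.** Replace $\zeta$ by a sample from $\mathbb E[D^\lambda\mid F,\zeta]$.
- **(D) Drop.** Discard the advice.

Operation (B) is the pinning argument of Montanari [13] and Raghavendra and Tan [14], which Blanc and Valiant [15] used to compare models of corruption. Operation (D) is a standard information bound on Bayes risk, as in [16]. The new ingredients are operation (C) and the two bounds on $I_{\rm c}$ that make it effective.

## 4 Theoretical analyses

In this section, we bound the weak learning curve from both sides. The proofs are in Appendix A. The letter $C$ denotes an absolute constant.

### 4.1 The value of advice

We first reduce to a fixed prior and record the effect of each operation.

**Lemma 1.** *We have $\widetilde r(n)\le\sup_\mu\mathcal E(V_1,\dots,V_n)+2\kappa/n$, where $\mu$ ranges over finitely supported priors.*

**Lemma 2.** *Fix $\mu$, $\lambda$ and integers $m,b\ge1$.*

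*(A) Let $L\ge1$, $M=\lceil16\kappa(m+L)\rceil$ and $\zeta=(B_1,\dots,B_M)$. If $F$ contains $Z_1,\dots,Z_M$, then the cost is at most $M$ and $\mathcal E(F,\zeta)\le r(m)+4\kappa\lambda+e^{-L}$.*

*(B) If a state $(F,\zeta)$ has cost at most $I$, then at most $b$ new weak examples can be appended to $F$ so that the resulting state has $I_{\rm w}\le I/b$.*

*(C) For every state $(F,\zeta)$, there is a state $(F,\zeta')$ of the same length with*
$$\mathcal E(F,\zeta')\le\mathcal E(F,\zeta)+r(m)+4\kappa\lambda,\qquad \mathrm{cost}(F,\zeta')\le2\kappa m\,I_{\rm c}(F,\zeta).$$

*(D) Every state satisfies $\mathcal E(F)\le\mathcal E(F,\zeta)+\kappa\sqrt{2I_{\rm w}}$.*

Pinning controls $I_{\rm w}$, whereas resampling needs $I_{\rm c}$. The next lemma connects them for arbitrary advice.

**Lemma 3.** *Let $\lambda=0$. If $I_{\rm w}\le1$, then $I_{\rm c}\le4\sqrt{I_{\rm w}}$. If $a(Z_0)\ge a_{\min}>0$ almost surely, then $I_{\rm c}\le4I_{\rm w}/a_{\min}$.*

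For the initial advice, the square root can be avoided without any lower bound on $a$. The reason is that the advice bits and the test bit are exchangeable.

**Lemma 4.** *Let $0<\lambda\le1/4$, let $M,b\ge1$ be integers and let $\zeta=(B_1,\dots,B_M)$. There is a state $(F,\zeta)$ of length $M+2b$, with $F$ containing $Z_1,\dots,Z_M$, such that*
$$I_{\rm c}\le 289\,M\ln(1/\lambda)/b.$$

### 4.2 Sample overhead

By Lemma 4, one resampling step shortens the advice from about $m$ bits to about $m^2/n$ bits.

**Theorem 5 (Sample overhead).** *For every problem, every reconstruction and all $m,n\ge1$, with $L=\ln(e+n/m)$,*
$$\widetilde r(n)\le2r(m)+C\,\frac{\kappa^2(m+L)\sqrt L}{n}.\tag{5}$$

Hence, if $r(m)\le\varepsilon\le1$ and $\Lambda=\ln(e\kappa/\varepsilon)$, then $O(\kappa^2(m+\Lambda)\sqrt\Lambda/\varepsilon)$ weak examples give excess risk $3\varepsilon$. This uses the clean guarantee at one sample size only. There is no dependence on the sizes of $\mathcal Z$, $\mathcal W$ or $\mathcal H$.

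### 4.3 Convergence rate

When the clean curve decays, repeated resampling removes the logarithms.

**Theorem 6 (Upper bound on the rate).** *With $L$ as above and $k=\lceil\log_2L\rceil$,*
$$\widetilde r(n)\le\sum_{i=0}^kr(2^im)+C\,\frac{\kappa^2m}n.\tag{6}$$
*In particular, let $d\ge1$ and $\nu>0$. If $r(m)\le(d/m)^\nu$ for all $m$, then for all $n$,*
$$\widetilde r(n)\le C_\nu\,(\kappa^2d/n)^{\nu/(1+\nu)},\tag{7}$$
*where $C_\nu$ depends only on $\nu$.*

We now show that (7) cannot be improved. Fix $\nu\in(0,1)$ and an integer $d\ge1$. Put $\beta=\nu/(1-\nu)$ and $t_x=\frac14\min\{1,(d/x)^\beta\}$ for $x\in\mathbb N=\{1,2,\dots\}$. Consider the problem
$$\mathcal Z=\mathbb N\times\{\pm1\},\quad \mathcal H=\prod_x[0,t_x],\quad \ell(h,(x,y))=\mathbf 1\{y=-1\}\Big(1-\frac{h_x}{t_x}\Big)+\frac{h_x^2}{2t_x}.\tag{8}$$
The loss lies in $[0,1]$. It is a shifted and rescaled squared loss for estimating the probability of a rare label.

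**Theorem 7 (Lower bound on the rate).** *Problem (8) has $r(m)\le17(d/m)^\nu$ for all $m$. There is $c_\nu>0$ such that for all $n$,*
$$\widetilde r(n)\ge c_\nu\min\{1,\kappa^2d/n\}^{\nu/(1+\nu)}\tag{9}$$
*in each of the following cases:*

*(a) label noise with $1/4\le\rho<1/2$, where $\kappa=1/(1-2\rho)$;*

*(b) PU data with $\pi=1/2$, where $\kappa=2$, even if the distribution of the positive class is known;*

*(c) labels released through $\alpha$-locally private mechanisms with $0<\alpha\le1$, where $\kappa=(e^\alpha+1)/(e^\alpha-1)$.*

In case (c), the instance $x$ is public. Each label is released once, through a mechanism whose output probabilities under the two labels differ by a factor of at most $e^\alpha$. The learner may choose this mechanism from $x$ and all earlier reports. Randomized response is label noise with the same $\kappa$, so (7) matches (9) here as well, and interaction does not help in the worst case.

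For $\nu=1/2$, Theorems 6 and 7 give the *cube-root law*: over problems with clean rate $\sqrt{d/m}$, the worst weak rate is $\Theta(\min\{1,\kappa^2d/n\}^{1/3})$.

Theorem 7 also shows that the overhead in Theorem 5 is necessary. Take $\nu=1/2$, a small $\varepsilon$, any $m\ge289/\varepsilon^2$ and $d=\lfloor\varepsilon^2m/289\rfloor$. Then $r(m)\le\varepsilon$, while $\widetilde r(n)\le3\varepsilon$ requires $n=\Omega(\kappa^2m/\varepsilon)$.

### 4.4 Overlapping classes

The hard distributions in Theorem 7 have nearly deterministic labels. This feature is necessary.

**Theorem 8 (Overlap).** *Consider label noise, with $\mathcal Q$ restricted to targets satisfying $D(y\mid x)\ge\tau>0$ for both labels. Let $n\ge2$ and $k=\lceil\log_2n\rceil$. If $n\ge140\kappa^2mk/\tau$, then*
$$\widetilde r(n)\le(k+1)\,r(m)+5\kappa/n.$$

For fixed $\tau$, every clean rate $m^{-\nu}$ with $\nu\le1$ is therefore preserved up to logarithms, whether or not uniform convergence holds.

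## 5 Conclusions

We determined the worst-case price of weak supervision in the general setting of learning. The sample overhead is $\kappa^2/\varepsilon$ up to logarithms, and the rate exponent changes from $\nu$ to $\nu/(1+\nu)$.

Our resampling step requires the learner to compete with the whole set from which it chooses its output. The overhead for improper learners, which compete only with a subset, remains open. So does the design of an explicit algorithm attaining (5).

## Appendix A: Proofs

Whenever we use a clean learner $A$ with excess risk $r(m)$, we mean one with excess risk $r(m)+\gamma$ and let $\gamma\downarrow0$. The states we construct do not depend on $A$.

### A.1 Proof of Lemma 1

We use the following minimax theorem [17]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $f:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_x\sup_yf=\sup_y\min_xf$.

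Identify $\mathcal Z$ with a subset of $\mathbb N$. For each $N$, choose a finite set $\mathcal H_N\subseteq\mathcal H$ such that every loss vector $(\ell(h,z))_{z\le N}$ is within $1/n$, in every coordinate, of the loss vector of some element of $\mathcal H_N$.

Consider learners that map $V_{1:n}$ to a distribution on $\mathcal H_N$, where $N=\max_{1\le i\le n}Z_i$. They form a countable product of simplices, which is compact and convex. Their expected excess risk under $\mu$ is affine in the learner and in $\mu$. It is continuous in the learner by dominated convergence. By the minimax theorem, it suffices to bound the best such learner for each $\mu$.

Let $\bar D=\mathbb E[D\mid V_{1:n}]$. Some $h\in\mathcal H_N$ satisfies
$$L_{\bar D}(h)\le\Phi(\bar D)+1/n+\bar D(\{z>N\}).$$
By (3), $D\le\kappa U$. Hence $\mathbb E\,\bar D(\{z>N\})\le\kappa\Pr(Z_0>N)\le\kappa/(n+1)$. Taking expectations proves the lemma. ∎

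### A.2 Proof of Lemma 2

**(A)** The cost is at most the entropy $H(\zeta)\le M$. By (4), the number of accepted points is binomial, independently of $Q$, with mean $pM\ge8(m+L)$. By Chernoff's bound, it is below $m$ with probability at most $e^{-pM/8}\le e^{-L}$.

Given $Q$ and $\zeta$, the accepted points are independent draws from $D^\lambda$. Running $A$ on the first $m$ of them gives excess risk at most $r(m)$ under $D^\lambda$. Under $D$, the excess risk is therefore at most $r(m)+4\kappa\lambda$.

**(B)** Let $V'_1,\dots,V'_b$ be new weak examples. They are independent of $(F,\zeta)$ given $Q$. By the chain rule and data processing,
$$\sum_{t=0}^{b-1}I(V'_{t+1};\zeta\mid F,V'_{1:t})=I(V'_{1:b};\zeta\mid F)\le I(Q;\zeta\mid F).$$
Some term is at most $I/b$. For that $t$, append $V'_{1:t}$ to $F$. Replacing $V'_{t+1}$ by $V_0$ does not change the term.

**(C)** Let $D'=\mathbb E[D\mid F,\zeta]$ and $P=\mathbb E[D^\lambda\mid F,\zeta]$, so that $\mathrm{TV}(D',P)\le2\kappa\lambda$. Draw $\zeta'\sim P^m$ with new coins. Since $\zeta'$ is independent of $Q$ given $(F,\zeta)$,
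$$\begin{aligned}\mathbb E\,L_D(A(\zeta'))=\mathbb E\,L_{D'}(A(\zeta'))&\le\mathbb E\,\Phi(P)+r(m)+2\kappa\lambda\\&\le\mathbb E\,\Phi(D')+r(m)+4\kappa\lambda.\end{aligned}$$
This proves the first claim.

Next let $\bar P=\mathbb E[P\mid F]$. By data processing and the variational bound on mutual information,
$$I(Q;\zeta'\mid F)\le I(\zeta;\zeta'\mid F)\le\mathbb E\,\mathrm{KL}(P^m\|\bar P^m)=m\,\mathbb E\,\mathrm{KL}(P\|\bar P).$$
By (4), $B_0$ is independent of $(Q,F,\zeta)$. So $P$ is the law of $Z_0$ given $(F,\zeta,B_0=1)$, and $\bar P$ is its law given $(F,B_0=1)$. Thus
$$I_{\rm c}=I(Z_0;\zeta\mid B_0,F)\ge p\,\mathbb E\,\mathrm{KL}(P\|\bar P).$$
Since $p\ge1/(2\kappa)$, the second claim follows.

**(D)** By (3), $D(z)=2\kappa\,\mathbb E[S_0\mathbf 1\{Z_0=z\}\mid Q]$. Therefore
$$\mathrm{TV}\big(\mathbb E[D\mid F,\zeta],\mathbb E[D\mid F]\big)\le2\kappa\,\mathrm{TV}\big(\mathrm{Law}(V_0\mid F,\zeta),\mathrm{Law}(V_0\mid F)\big).$$
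By the inequalities of Pinsker and Jensen, the right side has expectation at most $2\kappa\sqrt{I_{\rm w}/2}$. The Lipschitz property of $\Phi$ finishes the proof. ∎

### A.3 Proof of Lemma 3

Let
$$a'=\mathbb E[a(Z_0)\mid Z_0,F,\zeta],\qquad \bar a=\mathbb E[a'\mid Z_0,F],\qquad v=\mathrm{Var}(a'\mid Z_0,F).$$
The chain rule gives
$$I_{\rm w}=I(Z_0;\zeta\mid F)+I(S_0;\zeta\mid Z_0,F),\qquad I_{\rm c}=I(Z_0;\zeta\mid F)+I(B_0;\zeta\mid Z_0,F).$$
Given $(Z_0,F,\zeta)$, both $S_0$ and $B_0$ have mean $a'$. Pinsker's inequality yields
$$\mathbb E\,v\le2I(S_0;\zeta\mid Z_0,F).\tag{10}$$

Let $X\ge0$ have mean $\bar x>0$ and variance $v$. Jensen's inequality under the size-biased law, followed by $\ln(1+s^2)\le s$ for $s\ge0$, gives
$$\mathbb E\,X\ln(X/\bar x)\le\bar x\ln(1+v/\bar x^2)\le\sqrt v.$$
Apply this to $a'$ and to $1-a'$, conditionally on $(Z_0,F)$. A variable with mean zero contributes nothing. We obtain $I(B_0;\zeta\mid Z_0,F)\le2\,\mathbb E\sqrt v$. By (10), $I_{\rm c}\le I_{\rm w}+2\sqrt{2I_{\rm w}}$, which is at most $4\sqrt{I_{\rm w}}$ when $I_{\rm w}\le1$.

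For the second claim, note that $a_{\min}\le\bar a\le1/2$. Bounding KL divergence by $\chi^2$ divergence gives
$$I(B_0;\zeta\mid Z_0,F)\le\mathbb E\frac{v}{\bar a(1-\bar a)}\le\frac{2\,\mathbb E\,v}{a_{\min}}.$$
Now use (10) and the two chain-rule identities. ∎

### A.4 Proof of Lemma 4

For $0\le t,u\le b$, define
$$F_{t,u}=(Z_1,\dots,Z_{M+b+u};\ S_{M+1},\dots,S_{M+t}).$$
We bound the average over $t,u\in\{0,\dots,b-1\}$ of
$$I_{\rm c}(F_{t,u},\zeta)=I(Z_0;\zeta\mid F_{t,u})+\sum_{j=1}^MI(B_0;B_j\mid Z_0,F_{t,u},B_{1:j-1}).\tag{11}$$

**The first term.** Here $Z_0$ can be replaced by $Z_{M+b+u+1}$. By the chain rule, the sum over $u$ is at most $H(\zeta)\le M$. So the average is at most $M/b$.

**From information to covariance.** Fix $j$ and $u$, and let $G_t=(Z_0,F_{t,u},B_{1:j-1})$. Write
$$\omega_i=a(Z_i)+\lambda\in[\lambda,3/4],\qquad \bar\omega_i=\mathbb E[\omega_i\mid G_t],\qquad c_{il}=\mathrm{Cov}(\omega_i,\omega_l\mid G_t).$$
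Given $G_t$, the bits $B_0$ and $B_j$ have means $\bar\omega_0$ and $\bar\omega_j$, and covariance $c_{0j}$. The $\chi^2$ divergence of their joint law from the product of its marginals is their squared correlation. Hence
$$I(B_0;B_j\mid G_t)\le\mathbb E\frac{c_{0j}^2}{\bar\omega_0(1-\bar\omega_0)\bar\omega_j(1-\bar\omega_j)}\le8\,\mathbb E\Big[\frac{c_{0j}^2}{\bar\omega_0^2}+\frac{c_{0j}^2}{\bar\omega_j^2}\Big].$$

Put $l=M+t+1$. For each of the three indices $0,j,l$, the variable $G_t$ contains the point $Z$ but neither the sign nor the bit. Permuting these three triples preserves both the joint law and the $\sigma$-field of $G_t$. Therefore
$$I(B_0;B_j\mid G_t)\le16\,\mathbb E\big[c_{0l}^2/\bar\omega_0^2\big].\tag{12}$$

**A logarithmic potential.** We have $G_{t+1}=(G_t,S_l)$. Let
$$X=\frac{\mathbb E[\omega_0\mid G_{t+1}]}{\mathbb E[\omega_0\mid G_t]},\qquad\text{so that }\ \mathbb E[X\mid G_t]=1.$$
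Given $(Q,G_t)$, each value of $S_l$ has probability in $[1/4,3/4]$. By Bayes' rule, observing $S_l$ multiplies each posterior weight by at most 3. Thus $0<X\le3$.

Since $\mathbb E[S_l\mid Q,G_t]=\omega_l-\lambda$, we have $\mathrm{Cov}(X,S_l\mid G_t)=c_{0l}/\bar\omega_0$. The variance of $S_l$ is at most 1, so the Cauchy–Schwarz inequality gives $\mathrm{Var}(X\mid G_t)\ge c_{0l}^2/\bar\omega_0^2$.

On $(0,3]$, we have $-\ln x\ge-(x-1)+(x-1)^2/18$. It follows that
$$\mathbb E\big[c_{0l}^2/\bar\omega_0^2\big]\le18\Big(\mathbb E\ln\mathbb E[\omega_0\mid G_t]-\mathbb E\ln\mathbb E[\omega_0\mid G_{t+1}]\Big).$$
The right side telescopes in $t$. Because $\lambda\le\omega_0\le1$, its sum is at most $18\ln(1/\lambda)$.

By (12), each summand in (11) has average at most $288\ln(1/\lambda)/b$. The average of (11) is therefore at most $M(1+288\ln(1/\lambda))/b$. Some pair $(t,u)$ does at least as well, and $\ln(1/\lambda)\ge1$. ∎

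### A.5 Proof of Theorem 5

Since $\widetilde r(n)\le1$, we may assume $\kappa^2(m+L)\sqrt L\le n/100$. Fix a prior and set
$$\lambda=m/n,\qquad M=\lceil16\kappa(m+L)\rceil,\qquad b=\lfloor n/4\rfloor.$$
Then $\lambda\le1/4$, $M\le17\kappa(m+L)\le n/4$ and $b\ge n/5$. Also $\ln(1/\lambda)\le L$ and $e^{-L}\le m/n$.

Take the state $(F,\zeta)$ from Lemma 4. By Lemma 2(A) and (C), there is advice $\zeta'$ with
$$\mathcal E(F,\zeta')\le2r(m)+9\kappa m/n,\qquad \mathrm{cost}(F,\zeta')\le578\,\kappa mML/b.$$
Pin with $b$ more examples, and then drop the advice. At most $M+3b\le n$ examples have been used. By Lemma 2(B) and (D),
$$\mathcal E(V_{1:n})\le2r(m)+\frac{9\kappa m}n+\frac{34\,\kappa\sqrt{\kappa mML}}b.$$
The last term is $O(\kappa^2(m+L)\sqrt L/n)$. Lemma 1 now gives (5). ∎

### A.6 Proof of Theorem 6

We may assume that $\kappa^2m/n$ is below a small absolute constant. We have
$$4^k\kappa m/n\le4L^2\sqrt{m/n}\cdot\sqrt{\kappa^2m/n},$$
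and $L^2\sqrt{m/n}$ is bounded for $n\ge m$. We may therefore assume
$$300\cdot4^k\kappa m\le n.\tag{13}$$
Fix a prior and set $\lambda=0$. For $0\le i\le k$, let $m_i=2^im$ and $n_i=\lfloor n/2^{i+2}\rfloor\ge n/2^{i+3}$.

**The first round.** Start as in Lemma 2(A), with parameters $m_k$ and $L$. Since $m_k\ge L$, the pool has size $M\le34\kappa m_k\le n/2$. Pin with $n_k$ examples, and call the resulting value of $I_{\rm w}$ $u_k$. By (13), $u_k\le M/n_k\le1$.

**The later rounds.** For $i=k-1,\dots,0$, resample with size $m_i$ and then pin with $n_i$ examples. Call the resulting value $u_i$, and put $\theta=64\kappa m/n$. If $u_{i+1}\le1$, then Lemma 3 and Lemma 2(B) and (C) give
$$u_i\le\frac{8\kappa m_i\sqrt{u_{i+1}}}{n_i}\le4^i\theta\sqrt{u_{i+1}}.$$
By (13), this is at most 1, so the recursion holds in every round. Unrolling it and using $\sum_ii2^{-i}=2$, we get
$$u_0\le\prod_{i=0}^{k-1}(4^i\theta)^{2^{-i}}\le16\,\theta^{2-2^{1-k}}\le16\,\theta^2(n/m)^{2/L}\le16e^2\theta^2.$$

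**The last step.** Drop the advice. We have used at most $M+\sum_in_i\le n$ examples. Adding the losses from Lemma 2(A), (C) and (D) gives
$$\mathcal E(V_{1:n})\le\sum_{i=0}^kr(m_i)+e^{-L}+\kappa\sqrt{2u_0}.$$
The last two terms are $O(\kappa^2m/n)$, so Lemma 1 gives (6).

For (7), we may assume $n\ge\kappa^2d$. Take $m=\lceil d\,(n/(\kappa^2d))^{1/(1+\nu)}\rceil$. The sum in (6) is at most $(d/m)^\nu/(1-2^{-\nu})$. Both $(d/m)^\nu$ and $\kappa^2m/(2n)$ are at most $(\kappa^2d/n)^{\nu/(1+\nu)}$. ∎

### A.7 Proof of Theorem 7

Write $\eta_x=D(y=-1\mid x)$. At an instance with $\eta_x=\eta$ and $t_x=t$, the prediction $h\in[0,t]$ has conditional excess risk
$$\frac{(h-\eta)^2-(\min\{\eta,t\}-\eta)^2}{2t}.\tag{14}$$

**The clean curve.** Fix an integer $K\ge1$. If $x>K$ or $x$ is unseen, predict $t_x$. Then (14) is at most $t_x/2$. If $x\le K$ is seen $N\ge1$ times, predict $\min\{\hat\eta,t\}$, where $\hat\eta$ is the empirical frequency of the label $-1$. There are two cases.

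- If $\eta\le2t$, then (14) is at most $(\hat\eta-\eta)^2/(2t)$, whose mean is at most $1/N$.
- If $\eta>2t$, then (14) is at most $\eta\,\mathbf 1\{\hat\eta<\eta/2\}$, whose mean is at most $4/N$ by Chebyshev's inequality.

So for $x\le K$, the mean of (14) is at most $8/(N+1)$ for every $N\ge0$. If $x$ has probability $q>0$, then $\mathbb E[1/(N+1)]\le1/(mq)$. Summing over $x$ gives
$$r(m)\le8K/m+t_K.$$
For $m\ge d$, the choice $K=\lceil d(m/d)^{1-\nu}\rceil$ gives $r(m)\le17(d/m)^\nu$. For $m<d$, that bound is trivial.

**The hard distributions.** Let
$$K=\Big\lceil d\max\{1,2n/(\kappa^2d)\}^{1/(2\beta+1)}\Big\rceil,\qquad J=\{K+1,\dots,2K\},\qquad g=t_{2K}.$$
Then $g\le t_x\le2^\beta g$ for $x\in J$. For each $\sigma\in\{0,1\}^J$, we define $D_\sigma$ so that every $x\in J$ has probability at least $1/(2K)$ and $\eta_x=\sigma_xg$.

Consider two vectors $\sigma$ that differ only at $x$. We show that the KL divergence of one weak example under $\sigma_x=1$ from its law under $\sigma_x=0$ is at most
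$$16g^2/(\kappa^2K).\tag{15}$$
In each case we bound KL divergence by $\chi^2$ divergence.

*(a)* Take the instance uniform on $J$. The noisy label at $x$ equals $-1$ with probability $\rho+\sigma_xg/\kappa$. Since $\rho(1-\rho)\ge3/16$, the divergence is at most $16g^2/(3\kappa^2K)$.

*(b)* For $x\in J$, put
$$D_\sigma(x,+1)=\frac1{2K},\qquad D_\sigma(x,-1)=\frac{\sigma_xg}{2K(1-g)}.$$
Put the remaining mass, which is at least $1/3$, on $(1,-1)$. The class prior is $1/2$, and the positive class is uniform on $J$ for every $\sigma$. Changing $\sigma_x$ moves unlabeled mass at most $2g/(3K)$ between the instances $1$ and $x$. The divergence is therefore at most $(2g/(3K))^2(2K+3)\le4g^2/K$, which is (15) with $\kappa=2$.

*(c)* Use the distributions from (a), and condition on the earlier reports. Let $T_+$ and $T_-$ be the output laws of the mechanism at $x$ under the two labels. The report at $x$ has law $T_++\sigma_xg(T_--T_+)$. The divergence is at most
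$$\frac{g^2}K\chi^2(T_-\|T_+)\le\frac{g^2(e^\alpha-1)^2}K=\frac{g^2(e^\alpha+1)^2}{\kappa^2K}\le\frac{16g^2}{\kappa^2K}.$$

**Assouad's argument.** We have $g\le\frac14(d/K)^\beta$. By the chain rule, (15) and the choice of $K$, the divergence between the two laws of the whole sample is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw $\sigma$ uniformly. Then every estimator of $\sigma_x$ errs with probability at least $1/4$. Apply this to the estimator that rounds the learner's $h_x$ to the nearer of $0$ and $g$. When it errs, (14) is at least $g^2/(8t_x)\ge g/2^{\beta+3}$. Summing over $x\in J$, the expected excess risk is at least
$$K\cdot\frac1{2K}\cdot\frac14\cdot\frac g{2^{\beta+3}}=\frac g{2^{\beta+6}}.$$
Finally, $g=\frac14(d/(2K))^\beta$ and $\beta/(2\beta+1)=\nu/(1+\nu)$. This proves (9). ∎

### A.8 Proof of Theorem 8

For label noise, $\sum_z|R(w,z)|=\kappa$ for every $w$, and $Z$ has the same instance as $W$. Hence $U(x,y)\le D(x,+1)+D(x,-1)$. By (3), $a(Z_0)\ge\tau/(2\kappa)$. With $\lambda=0$, Lemma 3 gives $I_{\rm c}\le8\kappa I_{\rm w}/\tau$.

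Fix a prior. Start as in Lemma 2(A) with $L=k$, and pin with $M$ examples, so that $I_{\rm w}\le1$. Then repeat the following $k$ times: resample with size $m$, and pin with $b=\lceil64\kappa^2m/\tau\rceil$ examples. Each repetition multiplies the bound on $I_{\rm w}$ by at most $16\kappa^2m/(\tau b)\le1/4$.

The number of examples used is at most $2M+kb\le140\kappa^2mk/\tau\le n$. Dropping the advice gives
$$\mathcal E(V_{1:n})\le(k+1)\,r(m)+e^{-k}+\sqrt2\,\kappa\,2^{-k}.$$
Since $2^k\ge n$, Lemma 1 completes the proof. ∎
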